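# Sharp sample counts for weighted least squares on randomly subsampled Gauss grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted least-squares approximation in a polynomial space with a lower index set $\Lambda$ of cardinality $N$, using $M$ independent uniform draws from a tensor Gauss grid. We ask how large $M$ must be for the Gram matrix to lie within $1/2$ of the identity with probability $1-\delta$. For Jacobi measures with exponents at least $-1/2$, fixed dimension $d$ and large $N$, the exact order is $H(\Lambda)\log(N/\delta)$, where $H(\Lambda)\le N$ is an explicit count over boxes. For the Chebyshev measure and fixed $\delta$, we find the best power of $N$ that suffices for all lower sets in all dimensions. It is below $1.518$ on every grid, and above $1.516$ on grids with at least 13 nodes per variable. For a general measure on a fixed univariate grid, with $d\to\infty$ and $\log N=o(d)$, the threshold is $e^{(h+o(1))d}$, where $h$ is the relative entropy of the Gauss weights.

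**Key words.** Least squares, Gauss quadrature, lower sets, sample complexity, uncertainty quantification

## 1. Introduction

This paper concerns the recovery of a function of $d$ variables by a least-squares fit of orthogonal polynomials to point values. In uncertainty quantification each value may cost a full simulation. The central question is therefore how many samples $M$ make the fit stable in a space of dimension $N$.

Zhou, Narayan and Xiu [24] draw the samples uniformly from a tensor Gauss grid and weight them with the Gauss weights. A similar design was used for sparse recovery in [19]. Theorem 3.2 of [24] shows that the normalized Gram matrix is within $1/2$ of the identity, with high probability, when
$$M/\log M\gtrsim C_wC_bN. \tag{1.1}$$
Here $C_w$ bounds the normalized weights and $C_b$ bounds the squared basis functions on the grid.

Later estimates for such samples rest on the matrix Chernoff inequality [9, 22]; see the survey [1]. It replaces $C_wC_bN$ by the maximum of the weighted reciprocal Christoffel function. That maximum is at most $C^dN$ for Jacobi measures [12], and at most $N^{\log3/\log2}$ for the Chebyshev measure on lower sets [7]. This approach always produces a logarithm, and it is governed by the worst point of the grid. Experiments in [24], and for Monte Carlo points in [2], suggest that it is pessimistic in high dimensions. Covariance estimates without a logarithm, such as [21], need uniformly bounded moments of order above two, which polynomial spaces of growing degree lack.

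Other methods adapt the points to the space. Christoffel sampling needs $O(N\log N)$ points [10]. Sparsification [3, 8] and Kadison–Singer partitions, now computable in polynomial time [14], need $O(N)$. They apply to every space, but use its basis to select the points. Our subject is the method of [24], whose points depend only on the grid.

In this paper we replace (1.1) by conditions that are both sufficient and necessary, in three regimes. The index set $\Lambda$ is always a lower set.

- **Fixed dimension** (Theorem 3.3). For Jacobi measures with exponents at least $-1/2$ and large $N$, failure probability $\delta\le1/2$ is reached at
$$M\asymp H(\Lambda)\log\frac N\delta,\qquad H(\Lambda)=\max_R\frac{|\Lambda\cap R|}{\log\big(e|R|/|\Lambda\cap R|\big)},$$
where $R$ runs over boxes anchored at the origin. The constants depend on $d$ and the measure. For $d\ge2$, every order between $N$ and $N\log N$ occurs. For $d=2$, $H(\Lambda)$ is comparable to the size of the largest rectangle in $\Lambda$.
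- **Chebyshev measure, any dimension** (Theorem 3.6). For fixed $\delta$, a univariate formula gives the optimal exponent of $N$ on each grid. Its supremum over grids lies between $1.516$ and $1.518$, whereas $\log3/\log2=1.584\ldots$
- **General measures, large dimension** (Theorem 3.7). For a fixed univariate rule and $\log N=o(d)$, we find the exact exponential rate in $d$. For Legendre rules of increasing order, its base tends to $\pi/e=1.155\ldots$ The maximum weight gives $\pi/2$, and formula (3.24) of [24] has $3\pi/2$.

All necessity statements refer to the two-sided estimate of [24], not to the smallest eigenvalue alone.

## 2. Problem setup

Let $\rho=\rho^1\otimes\dots\otimes\rho^d$, where each $\rho^i$ is a probability measure on $\mathbb R$ with finite moments and infinite support. Logarithms are natural unless a base is shown. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

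### 2.1. Polynomial spaces

Fix $n\ge1$. A nonempty set $\Lambda\subset\{0,\dots,n\}^d$ is *lower* if it contains every multi-index that lies componentwise below one of its elements. Put $N=|\Lambda|$ and $\mathbb P_\Lambda=\operatorname{span}\{x^\alpha:\alpha\in\Lambda\}$.

A *box* is a set $R=\prod_i\{0,\dots,r_i-1\}$. Let $R_\Lambda$ be the smallest box containing $\Lambda$, and set
$$B=\max_{\alpha\in\Lambda}\prod_i(\alpha_i+1),\qquad H=H(\Lambda)=\max_R\frac{|\Lambda\cap R|}{\log(e|R|/|\Lambda\cap R|)}.$$
The maximum is attained by a box inside $R_\Lambda$. Testing with boxes contained in $\Lambda$, and with $R_\Lambda$, which has at most $N^d$ elements, gives
$$B\le H\le N,\qquad H\ge\frac{N}{\log(e|R_\Lambda|/N)}\ge\frac N{d\log(eN)}. \tag{2.1}$$

### 2.2. Orthogonal polynomials on the Gauss grid

Let $\varphi^i_j$ be the orthonormal polynomials of $\rho^i$. Let $z_k^i$ and $w_k^i$, $1\le k\le n+1$, be its Gauss nodes and weights. The tensor grid $\Theta$ has $K=(n+1)^d$ points, with product weights $w(z)$. Denote the uniform probability measure on $\Theta$ by $\nu$, and define
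$$u^i_j(z^i_k)=\sqrt{(n+1)w_k^i}\,\varphi_j^i(z^i_k),\qquad U_\alpha(z)=\prod_i u^i_{\alpha_i}(z^i).$$
The Gauss rule is exact up to degree $2n+1$. Hence the $U_\alpha$, $\alpha\in\{0,\dots,n\}^d$, are orthonormal in $L^2(\nu)$.

In Section 3.1 we assume, for some $L\ge1$, that
$$u_j^i(z_k^i)^2\le L\qquad\text{for all } i,\ 0\le j\le n,\ 1\le k\le n+1. \tag{2.2}$$
For the Chebyshev measure, $L=2$. For a Jacobi density $\rho^i$ with exponents at least $-1/2$, including the uniform density, $L$ can be chosen independently of $n$ [12]. This follows from the bounds $\sqrt{1-x^2}\,\rho^i(x)\varphi_j^i(x)^2\le C$ [17] and $(n+1)w_k^i\le C\sqrt{1-(z_k^i)^2}\,\rho^i(z_k^i)$ [18, §15.3].

### 2.3. Weighted least squares approximation

Draw $x_1,\dots,x_M$ independently from $\nu$, and let $f_M\in\mathbb P_\Lambda$ minimize
$$\|f-p\|_M^2=\frac KM\sum_{i=1}^Mw(x_i)\,(f(x_i)-p(x_i))^2 .$$
Put $X(z)=(U_\alpha(z))_{\alpha\in\Lambda}$ and $\kappa_\Lambda(z)=|X(z)|^2$. The Gram matrix is
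$$\mathbf G=\frac1M\sum_{i=1}^MX(x_i)X(x_i)^\top,\qquad\mathbb E\,\mathbf G=\mathbf I .$$
It is the matrix $\frac KM\widehat{\mathbf D}^\top\widehat{\mathbf D}$ of [24]. We call the sample *stable* if $\|\mathbf G-\mathbf I\|\le1/2$.

## 3. Analysis of random Gauss quadrature

### 3.1. Stability in a fixed dimension

The upper bound needs a sampling inequality in which the logarithm multiplies only a quantity attached to single polynomials. The following auxiliary result is proved in Appendix A.

**Proposition 3.1.** *Let $X\in\mathbb R^N$ be a random vector with $\mathbb EXX^\top=\mathbf I$. Let $\Delta$ and $q\ge\log N$ be positive integers. Suppose that $|X|^2\le\Delta q$ almost surely and that*
$$\mathbb E\big[e^{\langle X,v\rangle^2/\Delta}-1\big]\le2/\Delta\qquad\text{for every unit vector }v. \tag{3.1}$$
*There is an absolute constant $C$ such that, for $0<\varepsilon\le1$ and $M\ge C\varepsilon^{-2}\Delta q$, independent copies $X_i$ of $X$ satisfy*
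$$\Pr\Big\{\Big\|\frac1M\sum_{i=1}^MX_iX_i^\top-\mathbf I\Big\|>\varepsilon\Big\}\le e^{-q}.$$

The next lemma shows that $H$ controls how much of a polynomial can concentrate on a small set. Its estimate for products of dyadic blocks follows the approach to Nikolskii inequalities on hyperbolic crosses in [20].

**Lemma 3.2.** *Assume (2.2) and put $A=2(24L)^d$. Let $g=\sum_{\alpha\in\Lambda}c_\alpha U_\alpha$ with $\sum c_\alpha^2=1$. If $E\subset\Theta$ and $x=H\nu(E)\in(0,1]$, then*
$$\int_Eg^2\,d\nu\le A\,x\log(e/x). \tag{3.2}$$
*Consequently, $X(z)$ satisfies (3.1) for every $\Delta\ge13A^2H$.*

*Proof.* For $j\in\mathbb N_0^d$ define the block
$$\Lambda_j=\{\alpha\in\Lambda:\ 2^{j_i}\le\alpha_i+1<2^{j_i+1}\text{ for all }i\}.$$
Let $N_j=|\Lambda_j|$, let $g_j$ be the corresponding part of $g$, and let $a_j=\|g_j\|_{L^2(\nu)}$. We consider only nonempty blocks. For these, $2^{|j|_1}\le B\le H$.

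By (2.2), $|g_j|\le L^{d/2}\sqrt{N_j}\,a_j$. Therefore
$$\int_E|g_jg_k|\,d\nu\le L^d\nu(E)\sqrt{N_jN_k}\,a_ja_k. \tag{3.3}$$

For a second bound, let $y$ collect the variables with index in $I=\{i:j_i\le k_i\}$, and let $z$ collect the others. Applying the Cauchy–Schwarz inequality in one group of variables at a time gives
$$g_j(y,z)^2\le\prod_{i\in I}(L2^{j_i})\int g_j(y',z)^2\,d\nu(y'),\qquad g_k(y,z)^2\le\prod_{i\notin I}(L2^{k_i})\int g_k(y,z')^2\,d\nu(z').$$
The first right side depends only on $z$, and the second only on $y$. Since $2\sum_i\min(j_i,k_i)=|j|_1+|k|_1-|j-k|_1$, we obtain
$$\int g_j^2g_k^2\,d\nu\le L^dH\,2^{-|j-k|_1/2}a_j^2a_k^2 .$$
Hence
$$\int_E|g_jg_k|\,d\nu\le L^{d/2}\sqrt x\;2^{-|j-k|_1/4}a_ja_k. \tag{3.4}$$

Put $T=\lceil4\log_2(1/x)\rceil$. If $|j-k|_1>T$, then $2^{-|j-k|_1/8}\le\sqrt x$. As $\sum_{l\in\mathbb Z}2^{-|l|/8}<24$, (3.4) shows that these pairs contribute at most $(24L)^dx$ in total.

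For the remaining pairs use (3.3) and $2\sqrt{N_jN_k}\,a_ja_k\le N_ka_j^2+N_ja_k^2$. They contribute at most
$$L^d\nu(E)\max_j\sum_{k:\,|k-j|_1\le T}N_k .$$
The blocks in this sum lie in the box $R$ with sides $2^{j_i+T+1}$, and $|R|\le H2^{d(T+1)}$. Either $|\Lambda\cap R|\le H$, or the definition of $H$ gives $|\Lambda\cap R|\le H\log(e|R|/H)$. In both cases
$$|\Lambda\cap R|\le H\big(1+d(T+1)\log2\big)\le4dH\log(e/x).$$
Adding the two contributions proves (3.2).

For $t\ge H$, the set $E=\{g^2>t\}$ has measure at most $1/H$. Applying (3.2) to it gives $\nu\{g^2>t\}\le(e/H)e^{-t/(AH)}$. For $t<H$ we use $\nu\{g^2>t\}\le1/t$. If $\Delta\ge13A^2H$, these bounds and $e^u-1\le ue^u$ yield
$$\Delta\int(e^{g^2/\Delta}-1)\,d\nu=1+\int_0^\infty(e^{t/\Delta}-1)\,\nu\{g^2>t\}\,dt\le1+\frac{2H+4eA^2H}{\Delta}\le2.\qquad\square$$

We can now state the main result.

**Theorem 3.3.** *Let $\Lambda\subset\{0,\dots,n\}^d$ be lower, assume (2.2), and let $0<\delta\le1/2$.*

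*(i) There is an absolute constant $C$ such that, for $0<\varepsilon\le1$, we have $\Pr\{\|\mathbf G-\mathbf I\|>\varepsilon\}\le\delta$ whenever*
$$M\ge C(24L)^{2d}\,\varepsilon^{-2}\,H(\Lambda)\log(N/\delta).$$

*(ii) There are $C_1$ and $N_0$, depending only on $d$ and $L$, such that for $N\ge N_0$ and every $M$,*
$$\Pr\{\|\mathbf G-\mathbf I\|\le\tfrac12\}\le\exp\big(-2\sqrt N\,e^{-C_1M/H(\Lambda)}\big).$$
*In particular, for $N\ge N_0$, stability with probability at least $1-\delta$ requires*
$$M\ge(2C_1)^{-1}H(\Lambda)\log(N/\delta).$$

*Proof.* (i) Take $q=\lceil\log(2N/\delta)\rceil$ and $\Delta=\lceil13A^2H\rceil$. By (2.1) and (2.2),
$$|X|^2\le L^dN\le dL^dH\log(eN)\le\Delta q .$$
Lemma 3.2 and Proposition 3.1 give the claim.

(ii) If $M<N$, then $\mathbf G$ is singular, so assume $M\ge N$. Let $R$ be a box attaining $H$, with sides $r_i$. Put
$$m=|\Lambda\cap R|,\qquad\ell=\log(e|R|/m),\qquad a=L^d,$$
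so that $H=m/\ell$. Let $V(z)\in\mathbb R^m$ consist of the coordinates of $X(z)$ indexed by $\Lambda\cap R$. Choose a positive integer $s\le C(d,L)\,\ell$ such that
$$4^s\ge64\,a\,s^d|R|/m. \tag{3.5}$$

*Claim.* If $\nu(\Omega_0)\le1/(4a)$, there are a unit vector $v$ and a set $E$ disjoint from $\Omega_0$ such that
$$\langle V,v\rangle^2\ge m/8\ \text{ on }E,\qquad 8\cdot4^{-s}/m\le\nu(E)\le8/m. \tag{3.6}$$

To prove the claim, let $\Omega=\{z\notin\Omega_0:|V(z)|^2\ge m/2\}$. Since $\int|V|^2d\nu=m$ and $|V|^2\le am$, we have $\int_\Omega|V|^2d\nu\ge m/4$. Thus $\nu(\Omega)\ge1/(4a)$.

On $\Omega$ put $\omega=V/|V|$. The kernel $\langle\omega(z),\omega(z')\rangle^s$ is positive semidefinite, with diagonal one. As a function of $z$, it is a fixed weight times a polynomial of degree less than $sr_i$ in $z^i$. Its rank is therefore at most $s^d|R|$. Comparing its trace with its Hilbert–Schmidt norm, as in Welch's bound [23], gives
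$$\iint_{\Omega\times\Omega}\langle\omega(z),\omega(z')\rangle^{2s}\,d\nu\,d\nu\ge\frac{\nu(\Omega)^2}{s^d|R|}.$$
By (3.5), some $v=\omega(z')$ then satisfies
$$\int_\Omega\langle\omega,v\rangle^{2s}d\nu\ge\frac1{4as^d|R|}\ge\frac{16\cdot4^{-s}}m .$$
On the other hand, orthonormality gives $\int_\Omega\langle\omega,v\rangle^2d\nu\le2/m$. The points with $\langle\omega,v\rangle^2\le1/4$ thus contribute at most $8\cdot4^{-s}/m$ to the last display. The remaining set $E\subset\Omega$ satisfies the two lower bounds in (3.6). The upper bound on $\nu(E)$ follows from $\int\langle V,v\rangle^2d\nu=1$. This proves the claim.

Apply the claim repeatedly, with $\Omega_0$ the union of the sets already found. We obtain $J\ge m/(32a)$ disjoint sets satisfying (3.6), each with its own vector. Since $m\ge H$, (2.1) lets us choose $N_0$ so that $J\ge2\sqrt N$ and $m\ge16$.

Put $k=\lfloor12M/m\rfloor+1$, so that $k\le13M/m\le M$. If one of the sets receives at least $k$ samples, then $\|\mathbf G\|\ge km/(8M)>3/2$. For each set $E$, this has probability at least
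$$\Big(\frac{M\nu(E)}k\Big)^k(1-\nu(E))^M\ge\Big(\frac{8\cdot4^{-s}}{13}\Big)^{13M/m}e^{-16M/m}\ge e^{-C_1M/H}.$$
Multinomial counts are negatively associated [15]. In particular, the probability that all $J$ counts are below $k$ is at most the product of the individual probabilities. This product is at most $\exp(-Je^{-C_1M/H})$, which proves the first assertion.

For the second, $-\log(1-\delta)\le2\delta$ gives $C_1M/H\ge\log(\sqrt N/\delta)\ge\frac12\log(N/\delta)$. $\square$

### 3.2. Stability in high dimensions

The constants in Theorem 3.3 grow with $d$. To find the true dependence on $d$, we replace the maximum of $\kappa_\Lambda$ by its moments. In this section all the $\rho^i$ are equal, and (2.2) is not assumed. We drop the superscript $i$, write $\|\cdot\|_s$ for the norm of $L^s(\nu)$, and put
$$\sigma_m=\sum_{j=0}^{m-1}u_j^2,\qquad1\le m\le n+1.$$
Then $\mathbb E\sigma_m=m$, and $\sigma_m\le\sigma_{n+1}=n+1$ at every node.

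**Lemma 3.4.** *Let $s>1$, $0<\delta<1$ and $q=\log(4N/\delta)$. The sample is stable with probability at least $1-\delta$ if*
$$M^{s-1}\ge2\delta^{-1}(24q)^s\,\mathbb E\kappa_\Lambda^s .$$

*Proof.* Put $\tau=M/(24q)$ and $\widetilde X=X\mathbf 1_{\{\kappa_\Lambda\le\tau\}}$. The probability that truncation changes some sample is at most $M\tau^{-s}\mathbb E\kappa_\Lambda^s\le\delta/2$. Also,
$$\|\mathbf I-\mathbb E\widetilde X\widetilde X^\top\|\le\tau^{1-s}\,\mathbb E\kappa_\Lambda^s\le\tfrac14 .$$
Thus $S=\sum_i\widetilde X_i\widetilde X_i^\top$ has summands of norm at most $\tau$, and the extreme eigenvalues $\mu_\pm$ of $\mathbb ES$ lie in $[3M/4,M]$. The matrix Chernoff bounds [22] state that
$$\Pr\{\lambda_{\min}(S)\le\tfrac23\mu_-\}\le Ne^{-\mu_-/(18\tau)},\qquad\Pr\{\lambda_{\max}(S)\ge\tfrac32\mu_+\}\le Ne^{-\mu_+/(10\tau)}.$$
Each is at most $Ne^{-q}=\delta/4$. $\square$

The next lemma extends to finite moments the induction used for the maximum in [7].

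**Lemma 3.5.** *Let $s,\gamma\ge1$ and $b=\max_{1\le m\le n+1}m^{-\gamma}\|\sigma_m\|_s$. Every lower set satisfies $\|\kappa_\Lambda\|_s\le b^dN^\gamma$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Slice $\Lambda$ according to its last index. The nonempty slices are lower sets, and the slice cardinalities satisfy $N_0\ge\dots\ge N_n\ge N_{n+1}=0$.

Fix $z^d$. By Minkowski's inequality and the induction hypothesis, the $L^s$ norm of $\kappa_\Lambda$ in the other variables is at most
$$b^{d-1}\sum_{j=0}^nN_j^\gamma\,u_j(z^d)^2=b^{d-1}\sum_{m=1}^{n+1}(N_{m-1}^\gamma-N_m^\gamma)\,\sigma_m(z^d).$$
Let $m(t)=|\{j:N_j>t\}|$. Taking the norm in $z^d$ gives
$$\|\kappa_\Lambda\|_s\le b^d\sum_mm^\gamma(N_{m-1}^\gamma-N_m^\gamma)=b^d\int_0^\infty\gamma\,(t\,m(t))^{\gamma-1}m(t)\,dt .$$
Since $m(t)$ is nonincreasing, $t\,m(t)\le\int_0^tm$. The last integral is therefore at most $(\int_0^\infty m)^\gamma=N^\gamma$. $\square$

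#### 3.2.1. Chebyshev measure

Here the weights are equal, and the nodes are $\cos(\phi_k/2)$ with $\phi_k=(2k-1)\pi/(n+1)$. Thus
$$\sigma_m=m+\sum_{j=1}^{m-1}\cos j\phi\in[1,2m-1].$$
Define
$$\theta_n(s)=\max_{2\le m\le n+1}\frac{\log\mathbb E\sigma_m^s}{(s-1)\log m},\qquad\theta_n=\inf_{s>1}\theta_n(s).$$

**Theorem 3.6.** *Consider the Chebyshev measure, and let $0<\delta<1$.*

*(i) For every $s>1$, every $d$ and every lower set $\Lambda\subset\{0,\dots,n\}^d$, the sample is stable with probability at least $1-\delta$ if*
$$M\ge(2/\delta)^{1/(s-1)}\big(24\log(4N/\delta)\big)^{s/(s-1)}N^{\theta_n(s)}.$$

*(ii) For every $\theta<\theta_n$, there are boxes in growing dimensions, with $N\to\infty$, on which the probability of stability tends to zero for any choice of $M\le N^\theta$.*

*(iii) We have $\theta_n(11)<1.518$ for all $n$, and $\theta_n>1.516$ for $n\ge12$. In particular, for all $n$, $d$ and lower sets, it suffices that*
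$$M\ge36\,\delta^{-1/10}\,N^{1.518}\log^{1.1}(4N/\delta).$$

*Proof.* (i) Put $\gamma=(s-1)\theta_n(s)/s$. Then $\gamma\ge1$, because $\|\sigma_m\|_s\ge m$. As $\sigma_1=1$, Lemma 3.5 applies with $b=1$ and gives $\mathbb E\kappa_\Lambda^s\le N^{(s-1)\theta_n(s)}$. Now use Lemma 3.4.

(ii) Since $M<N$ is never stable, we may assume $\theta\ge1$ and $M\ge N$. For $2\le m\le n+1$, the functions
$$g_m(s)=\log\mathbb E\sigma_m^s-\theta(s-1)\log m,\qquad s\ge1,$$
are convex. They satisfy $|g_m(s)|\le Cs$, $g_m(1)=\log m$, and
$$\max_mg_m(s)\ge(\theta_n-\theta)(s-1)\log2 .$$
Hence $\max_mg_m(s)\ge2cs$ on $[1,\infty)$ for some $c>0$. By the minimax theorem, some fixed convex combination of the $g_m$ is also at least $2cs$ there. After a small perturbation its coefficients are rational, and it is at least $cs$.

Let $R_0$ be a box whose side lengths occur in these rational proportions. Put $\lambda=\log|R_0|$, $\xi=\log\kappa_{R_0}$ and $\Phi(s)=\log\mathbb Ee^{s\xi}$. Since $\kappa_{R_0}$ is a product of independent factors $\sigma_m$,
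$$\Phi(s)-\theta(s-1)\lambda\ge cs\qquad(s\ge1). \tag{3.7}$$

Take $\Lambda=R_0^k$ with $k\to\infty$. Then $\log\kappa_\Lambda$ is a sum of $k$ independent copies of $\xi$. It suffices to consider subsequences along which $k^{-1}\log M\to a\in[\lambda,\theta\lambda]$. For $a'>a$, Cramér's theorem [11, Corollary 2.2.19] gives
$$\lim_k\frac1k\log\big(M\,\nu\{\kappa_\Lambda\ge e^{ka'}\}\big)=\inf_{s\ge0}\big[\Phi(s)-(s-1)a-s(a'-a)\big].$$
For $s\ge1$, (3.7) gives $\Phi(s)-(s-1)a\ge cs$. For $0\le s\le1$, Jensen's inequality gives $\Phi(s)+(1-s)a\ge\min(\mathbb E\xi,\lambda)>0$. The infimum is therefore positive when $a'$ is close to $a$.

It follows that $M\nu\{\kappa_\Lambda>3M/2\}\to\infty$. With probability tending to one, some sample has $\kappa_\Lambda(x_i)>3M/2$, and then $\|\mathbf G\|>3/2$.

(iii) The grid mean of $\cos l\phi$ is $(-1)^{l/(n+1)}$ if $n+1$ divides $l$, and zero otherwise. For a positive integer $s$, write $(2+\cos\phi)^s=\sum_{l\in\mathbb Z}c_le^{il\phi}$. The sequence $(c_l)$ is a convolution power of $(\frac12,2,\frac12)$, so it is nonnegative, symmetric and unimodal. Therefore
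$$\mathbb E\sigma_2^s=c_0-2\big(c_{n+1}-c_{2(n+1)}+\cdots\big)\le c_0=:a_s,$$
with equality if $s\le n$. Explicitly, $a_s=\sum_j\binom s{2j}\binom{2j}j2^{s-4j}$, and
$$a_{10}=12923.46\ldots,\qquad a_{11}=36954.35\ldots,\qquad a_{12}=106118.81\ldots$$

We bound $\theta_n(11)$ in three cases.

- For $m=2$, we have $\frac1{10}\log_2a_{11}<1.518$.
- For $m=3$, the variable $Z=\cos\phi+\cos2\phi$ satisfies $Z\le2$, $\mathbb EZ=0$ and $\mathbb EZ^2\le1$. Thus $\mathbb E\sigma_3^3\le27+9+2=38$, and $\mathbb E\sigma_3^{11}\le38\cdot5^8<3^{15.1}$.
- For $m\ge4$, we have $2m-1\le m^{1.41}$. Thus $\mathbb E\sigma_m^{11}\le m(2m-1)^{10}\le m^{15.1}$.

Hence $\theta_n(11)<1.518$. The stated sample count is (i) with $s=11$.

For $n\ge12$, consider the convex function $g(s)=\log\mathbb E\sigma_2^s-(s-1)\log2.86$. Its values at $10$, $11$ and $12$ are $0.0094$, $0.0092$ and $0.0133$, each to within $5\cdot10^{-5}$. By convexity, $g\ge g(10)$ on $[1,10]$ and $g\ge g(12)$ on $[12,\infty)$, while $g\ge2g(11)-g(12)>0$ on $[10,12]$. Thus $\theta_n\ge\log_22.86>1.516$. $\square$

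The bound with exponent $1.518$ also holds for independent samples from the Chebyshev measure itself. In that case $\mathbb E\sigma_2^{11}=a_{11}$, and the rest of the proof is unchanged. For fixed $\delta$ and large $N$, it improves the condition $M\gtrsim N^{\log3/\log2}\log N$ of [7].

#### 3.2.2. General measures

Let
$$h_n=\sum_{k=1}^{n+1}w_k\log\big((n+1)w_k\big)$$
be the relative entropy of the Gauss weights with respect to equal weights. The next theorem includes the Hermite and Laguerre rules. Its negative part uses the importance sampling argument of Chatterjee and Diaconis [6].

**Theorem 3.7.** *Fix the univariate measure, $n$ and $\eta>0$. Let $d\to\infty$, and let $\Lambda\subset\{0,\dots,n\}^d$ be lower sets with $\log N=o(d)$. The probability of stability tends to one if $M\ge e^{(h_n+\eta)d}$, and to zero if $M\le e^{(h_n-\eta)d}$.*

*Proof.* Put $\gamma=\log_2(n+1)$. For $m\ge2$ we have $\|\sigma_m\|_s\le n+1\le m^\gamma$, while $\|\sigma_1\|_s\ge1$. Lemma 3.5 gives
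$$(\mathbb E\kappa_\Lambda^s)^{1/(s-1)}\le N^{\gamma s/(s-1)}\Big(\sum_kw_k\big((n+1)w_k\big)^{s-1}\Big)^{d/(s-1)}.$$
As $s\downarrow1$, we have $\frac1{s-1}\log\sum_kw_k((n+1)w_k)^{s-1}\to h_n$. Fix $s$ for which this quantity is below $h_n+\eta/2$. Lemma 3.4 with $\delta=1/d$ proves the first assertion.

For the second, put $W(z)=Kw(z)$ and $\tau=e^{(h_n-\eta/2)d}$. The diagonal entry of $\mathbf G$ belonging to $\alpha=0$ is $M^{-1}\sum_iW(x_i)$. Since $\mathbb EW=1$,
$$\Pr\{\max_iW(x_i)>\tau\}\le M/\tau\to0 .$$
Moreover, $\mathbb E[W\mathbf 1_{\{W\le\tau\}}]$ is the probability of $\{\log W\le\log\tau\}$ under the product Gauss weights. Under those weights, $\log W$ is a sum of $d$ independent, identically distributed terms with mean $h_n$. This probability tends to zero by the law of large numbers. The diagonal entry therefore tends to zero in probability. $\square$

### 3.3. Convergence analysis

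The standard argument, as in [7], turns each sufficient condition into an error estimate.

**Corollary 3.8.** *Let $f$ be bounded on a set containing $\Theta$ and the support of $\rho$, and let $\|\cdot\|_\infty$ be the supremum norm on that set. For every stable sample,*
$$\|f-f_M\|_{L^2(\rho)}\le(1+\sqrt3)\inf_{p\in\mathbb P_\Lambda}\|f-p\|_\infty .$$
*In particular, this holds with probability at least $1-\delta$ under Theorem 3.3(i) with $\varepsilon=1/2$, or under Theorem 3.6(i).*

*Proof.* Since $1\in\mathbb P_\Lambda$, stability gives $\|1\|_M^2\le3/2$. The map $f\mapsto f_M$ is an orthogonal projection for $\|\cdot\|_M$. Hence, for $p\in\mathbb P_\Lambda$,
$$\|p-f_M\|_{L^2(\rho)}\le\sqrt2\,\|p-f_M\|_M\le\sqrt2\,\|f-p\|_M\le\sqrt3\,\|f-p\|_\infty .$$
The triangle inequality finishes the proof. $\square$

## 4. Examples

In Sections 4.1 and 4.2 the measure is Jacobi with exponents at least $-1/2$, the dimension $d\ge2$ is fixed, and $N$ is large. Constants depend on $d$ and the measure.

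### 4.1. Two variables

We first show that
$$H\le C_dB\log^{d-2}(e|R_\Lambda|/B). \tag{4.1}$$
Let $R\subset R_\Lambda$ be a box and $m=|\Lambda\cap R|$. Boxes with $m\le B$ contribute at most $B$ to the maximum defining $H$. So assume $m>B$, and put $\lambda=\log(e|R|/B)$.

A dyadic block $\Lambda_j$ that meets $R$ satisfies $2^{j_i}\le r_i$ and $2^{|j|_1}\le B$. At most $(1+\log_2(|R|/2^p))^{d-1}$ such blocks have $|j|_1=p$, and each has at most $2^p$ elements. Summing over $p$ gives $m\le C_dB\lambda^{d-1}$. Consequently,
$$\log(e|R|/m)\ge\max\{1,\lambda-\log(C_d\lambda^{d-1})\}\ge c_d\lambda,$$
and (4.1) follows.

For $d=2$, (2.1) and (4.1) give $H\asymp B$. The sample count for any planar lower set is thus of order $B\log(N/\delta)$, where $B$ is the size of its largest rectangle.

### 4.2. From tensor products to hyperbolic crosses

For tensor product and total degree sets, $|R_\Lambda|\le d!\,N$. Then $H\asymp N$, and the logarithm in (1.1) is necessary.

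For integers $a,t\ge1$, consider the dilated hyperbolic cross
$$\Lambda=\Big\{\alpha:\prod_i\big(\lfloor\alpha_i/a\rfloor+1\big)\le t\Big\}.$$
Here $B=a^dt$, $|R_\Lambda|=Bt^{d-1}$ and $N\asymp B\log^{d-1}(et)$. By (2.1) and (4.1), $H\asymp N/\log(et)$. For failure probability $N^{-\mu}$ with $\mu\ge1$, the exact order is
$$M\asymp\mu N\,\frac{\log N}{\log(et)}.$$
This passes from $\mu N\log N$ at $t=1$ to $\mu N$ for the ordinary hyperbolic cross, $a=1$. The experiments in [24, §4.1] suggest instability on hyperbolic crosses for a small linear oversampling factor. A sufficiently large factor is stable for all degrees.

### 4.3. Effect of the measure in high dimensions

Any criterion based on $\max\kappa_\Lambda$ requires at least $(\max_k(n+1)w_k)^d$ samples. Theorem 3.7 replaces this base by $e^{h_n}$.

| Rule | Base from the maximum | Exact base $e^{h_n}$ |
|---|---|---|
| Legendre, $n=2$ | $4/3$ | $(5/6)^{5/9}(4/3)^{4/9}\approx1.027$ |
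| Hermite, $n=2$ | $2$ | $2^{1/3}\approx1.260$ |
| Legendre, limit $n\to\infty$ | $\pi/2$ | $\pi/e\approx1.156$ |

For the last row, write the nodes as $\cos\vartheta_k$. The angles become equidistributed in $[0,\pi]$. The numbers $(n+1)w_k$ are bounded, and are asymptotic to $\frac\pi2\sin\vartheta_k$ away from the endpoints [18, §15.3]. Hence
$$h_n\to\frac12\int_0^\pi\sin\vartheta\,\log\Big(\frac\pi2\sin\vartheta\Big)d\vartheta=\log\frac\pi e .$$

## 5. Conclusion

For Jacobi measures with exponents at least $-1/2$ in a fixed dimension, the number of random Gauss points needed for two-sided stability on a large lower set is determined, up to constants, by the box count $H(\Lambda)$. In high dimensions, moments of the weighted reciprocal Christoffel function give the optimal Chebyshev exponent at fixed confidence. They also give the exact exponential rate for any fixed rule when $\log N=o(d)$. Theorem 3.3 does not cover Hermite or Laguerre rules uniformly in $n$, and we have not optimized its constants.

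## Appendix A. Proof of Proposition 3.1

The proof combines three known devices. Raising and lowering operators are used for subspace embeddings by Heidary [13]. The reduction to connected sets appears in Bilu and Linial [4]. Polynomial extrapolation in the sampling density is due to Bourgain and Tzafriri [5]. For comparisons of a similar kind for matrices with independent entries, see [16].

Given vectors $Y_1,\dots,Y_M$, write $[M]=\{1,\dots,M\}$ and
$$A_i=Y_iY_i^\top,\qquad A_S=\sum_{i\in S}A_i,\qquad\eta_k=\max_{|S|\le k}\|A_S\|.$$

**Lemma A.1.** *For fixed $Y_i\in\mathbb R^N$, independent uniform signs $\epsilon_i$ and an integer $k\ge1$,*
$$\Big(\mathbb E\Big\|\sum_i\epsilon_iA_i\Big\|^{2k}\Big)^{1/(2k)}\le2N^{1/(2k)}\sqrt{\eta_k\|A_{[M]}\|}.$$

*Proof.* Expand an $\mathbb R^N$-valued function of the signs as $f=\sum_Sf_S\prod_{i\in S}\epsilon_i$. Multiplication by $Z=\sum_i\epsilon_iA_i$ equals $\mathcal U+\mathcal U^*$, where
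$$(\mathcal Uf)_S=\sum_{i\in S}Y_i\langle Y_i,f_{S\setminus i}\rangle .$$
If $f$ has degree at most $k-1$, then
$$\|\mathcal Uf\|_{L^2}^2\le\eta_k\sum_S\sum_{i\in S}\langle Y_i,f_{S\setminus i}\rangle^2\le\eta_k\|A_{[M]}\|\,\|f\|_{L^2}^2 .$$
By duality, $\mathcal U^*$ obeys the same bound on such $f$. Thus $\mathbb E|Z^kv|^2\le(4\eta_k\|A_{[M]}\|)^k$ for every constant unit vector $v$. Summing over an orthonormal basis bounds $\mathbb E\operatorname{tr}Z^{2k}$. $\square$

*Proof of Proposition 3.1.* Constants below are absolute. In Steps 1–3 assume $M\le\Delta q$, and put $Y_i=X_i/\sqrt\Delta$. Then, for every unit vector $v$,
$$|Y_i|^2\le q,\qquad M\,\mathbb EA_i\preceq q\mathbf I,\qquad M\,\mathbb E\big[e^{\langle Y_i,v\rangle^2}-1\big]\le2q. \tag{A.1}$$
In particular, for fixed $v$ and $S\subset[M]$,
$$\Pr\{v^\top A_Sv\ge t\}\le e^{2q-t}. \tag{A.2}$$

**Step 1: sets of at most $r=\lceil\sqrt q\rceil$ indices.** We claim that
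$$\Pr\{\eta_r>t\}\le e^{Cq-t/8}\qquad(t\ge16q). \tag{A.3}$$

Suppose $|S|\le r$ and $\|A_S\|>t$. Join $i,j\in S$ when $|\langle Y_i,Y_j\rangle|>q/r$. Deleting the entries between different components changes the matrix $(\langle Y_i,Y_j\rangle)_{i,j\in S}$ by at most $q$ in norm. So some component $S'$ has $\|A_{S'}\|>t-q$. Its size $k$ is at least two.

Order $S'$ as $i_1,\dots,i_k$ so that each index after the first has an earlier neighbor. For $l\ge2$, let $y_l$ be the squared length of the projection of $Y_{i_l}$ onto the span of its predecessors. Both $|Y_{i_1}|^2$ and every $y_l$ are at least $q/r^2\ge1/4$.

The matrix with columns $Y_{i_l}$ is the sum of two matrices. One has the Gram–Schmidt residuals as columns, and norm at most $\sqrt q$. The other has the projections as columns, and Frobenius norm $(\sum_ly_l)^{1/2}$. Hence
$$\sum_{l\ge2}y_l\ge(\sqrt{t-q}-\sqrt q)^2\ge t/2 .$$

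Now fix an ordered tuple and condition on the predecessors of $Y_{i_l}$. The unit sphere of their span has a $1/2$-net with at most $5^{l-1}$ points, and $y_l/4\le\max_v\langle Y_{i_l},v\rangle^2$ over this net. Also $e^{y/4}\le17(e^{y/4}-1)$ for $y\ge1/4$. By (A.1), the conditional expectation satisfies
$$M\,\mathbb E\big[e^{y_l/4}\mathbf 1_{\{y_l\ge1/4\}}\big]\le34q\cdot5^{l-1}.$$
Moreover, $M\Pr\{|Y_{i_1}|^2\ge1/4\}\le4Nq$. Summing over ordered tuples gives
$$\Pr\{\eta_r>t\}\le e^{-t/8}\sum_{k=2}^r4Nq\,(34q)^{k-1}5^{k(k-1)/2}.$$
Since $N\le e^q$ and $r\le2\sqrt q$, this proves (A.3).

**Step 2: sets of at most $q$ indices.** Let $t\ge2^{17}q$. For $T\subset[M]$, let $W_T^l$ be the sum of all products $A_{i_l}\cdots A_{i_1}$ whose set of indices is exactly $T$. In particular, $W_\emptyset^0=\mathbf I$. Then
$$A_S^l=\sum_{T\subset S}W_T^l,\qquad W_T^l=\sum_{T'\subset T}(-1)^{|T\setminus T'|}A_{T'}^l, \tag{A.4}$$
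and separating the last factor gives
$$W_T^{l+1}=A_TW_T^l+\sum_{i\in T}A_iW^l_{T\setminus i}. \tag{A.5}$$

Call $T$ a *witness* if $\|A_T\|\le2t$ and $\|W_T^q\|\ge(t/4)^q$. To count witnesses, put
$$\beta_l^2=\sum_T\mathbb E\big[\|W_T^l\|_F^2\,\mathbf 1_{\{\|A_T\|\le2t\}}\big],\qquad\beta_0^2=N.$$
When $\|A_T\|\le2t$, the sum in (A.5) has squared Frobenius norm at most $2t\sum_{i\in T}|Y_i^\top W^l_{T\setminus i}|^2$. Also $\|A_{T\setminus i}\|\le\|A_T\|$, and $Y_i$ is independent of the vectors indexed by $T\setminus i$. By (A.1) and the triangle inequality,
$$\beta_{l+1}\le(2t+\sqrt{2tq})\,\beta_l\le3t\,\beta_l .$$
The expected number of witnesses is therefore at most $N\,12^{2q}$.

Suppose that $\eta_q>t$ and $\eta_r\le2^{-13}t$. By removing indices one at a time, we find $S$ with $|S|\le q$ and $t<\|A_S\|\le2t$. Apply Lemma A.1 with $k=r$ to the vectors indexed by $S$, within their span. The span has dimension at most $q$, and $q^{1/(2r)}<3/2$. We obtain a partition $S=S_1\cup S_2$ with
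$$\|A_{S_1}-A_{S_2}\|\le3\sqrt{2t\eta_r}\le t/16,\qquad\|A_{S_1}\|\ge t/2 .$$

The first identity in (A.4) shows that some $T\subset S_1$ is a witness. The second gives $\|W_T^q\|\le2^q\|A_T\|^q$, so $\|A_T\|\ge t/8$. Let $v_T$ be a leading unit eigenvector of $A_T$, chosen as a function of $A_T$. Then
$$v_T^\top A_{[M]\setminus T}\,v_T\ge v_T^\top A_{S_2}v_T\ge v_T^\top A_{S_1}v_T-t/16\ge t/16 .$$

For fixed $T$, both $v_T$ and the property of being a witness are independent of the vectors outside $T$. Combining (A.2), (A.3) and the count of witnesses gives
$$\Pr\{\eta_q>t\}\le e^{Cq-2^{-16}t}+N\,12^{2q}e^{2q-t/16}.$$
Integrating this tail bound shows that $\|\eta_q\|_{L^{2q}}\le Cq$.

**Step 3: the full sum.** Let $F$ be the $L^{2q}$ norm of $\|A_{[M]}-\mathbb EA_{[M]}\|$. Use symmetrization, Lemma A.1 with $k=q$, and the Cauchy–Schwarz inequality. Since $N^{1/(2q)}<2$ and $\|\mathbb EA_{[M]}\|\le q$, they give
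$$F\le8\sqrt{\|\eta_q\|_{L^{2q}}\,(q+F)}.$$
Thus $F\le Cq$. In terms of the original vectors,
$$P(M):=\mathbb E\operatorname{tr}\Big(\sum_{i=1}^M(X_iX_i^\top-\mathbf I)\Big)^{2q}\le N(C\Delta q)^{2q}\qquad(0\le M\le\Delta q). \tag{A.6}$$

**Step 4: extrapolation in $M$.** Expand the power in $P(M)$. A term in which some index occurs exactly once has mean zero. Every other pattern of coincidences involves $b\le q$ distinct indices and occurs $M(M-1)\cdots(M-b+1)$ times. So $P$ is a polynomial in $M$ of degree at most $q$.

For $M\ge\Delta q$, Lagrange interpolation at $0,\Delta,\dots,q\Delta$ and (A.6) give
$$P(M)\le N(C\Delta q)^{2q}\sum_{j=0}^q\frac{(M/\Delta)^q}{j!\,(q-j)!}\le N\,(2eC^2\Delta qM)^q .$$
By Markov's inequality, the probability in the proposition is at most
$$N\Big(\frac{2eC^2\Delta q}{\varepsilon^2M}\Big)^q .$$
Since $N\le e^q$, this is at most $e^{-q}$ once $M\ge2e^3C^2\varepsilon^{-2}\Delta q$. $\square$
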